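# Hilbertian metrics and the cost of estimating information divergence and other measures of discrimination

Claude

*Autonomous unpublished manuscript*

Abstract— **Two parties with shared randomness hold $x,y\in X^n$ and wish to approximate $\sum_i\varphi(x_i,y_i)$ within a given factor. For every finite set $X$ and every non-negative $\varphi$ vanishing on the diagonal, we determine the number of bits needed, up to factors polylogarithmic in $n|X|$, by inequalities between $\varphi$ and squared Hilbert distances. One pair of inequalities governs interactive protocols. Another governs sketches, with an arbitrarily small slack in the approximation factor. For an $f$-divergence on $n$ letters, let $\alpha$ be the supremum of the exponents in $(0,\frac12]$ for which its power is equivalent to a metric. For a sufficiently large constant factor the cost is $n^{1-2\alpha+o(1)}$, and it is at least linear if there is no such exponent. For information divergence between distributions whose point probabilities are positive multiples of $1/N$, $N\ge 2n$, the optimal sketch size at a fixed factor $a>1$ is $\min(n,N^{1/a})$, up to powers of $\log N$.**

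Keywords— **Information divergence, $f$-divergence, triangular discrimination, hilbertian metric, sketching, communication complexity.**

## I. Introduction

Most measures of discrimination are sums over the letters of an alphabet,

$$\Phi(x,y)=\sum_{i=1}^n\varphi(x_i,y_i).$$

This is so for information divergence $D$, for capacitory discrimination $C$, for the triangular discriminations $\Delta_\nu$, and for all other $f$-divergences. Topsøe [19] related $D$ to these better behaved quantities and drew attention to two of their properties: $\Delta_\nu$ is a power of a metric, and $\Delta=\Delta_1$ is the square of a Hilbert distance. We shall show that such properties decide how much information must be exchanged in order to estimate $\Phi$.

Suppose that the holders of $x$ and $y$ must tell $\Phi\le r$ from $\Phi>ar$. Consider squared Hilbert distances $\kappa$ with

$$\min\big(\varphi(u,v)/a,\ r\big)\le\kappa(u,v)\le K\big(\varphi(u,v)+r/n\big).$$

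In the worst case over $r$, and up to polylogarithmic factors, the least possible $K$ is the number of bits they need (Theorem 1). If each may only send one summary, a *sketch*, to a referee, the first inequality is replaced by

$$\min\big(\varphi(u,v)/a,\ r\big)\le\varphi(u',v')+\kappa(u,u')+\kappa(v,v'),$$

and the same conclusion holds with a small slack in $a$ (Theorem 2). The entries range over a finite set, and we assume only that $\varphi\ge0$ and $\varphi(u,u)=0$. No symmetry, convexity or translation invariance is needed.

Two consequences are worked out. Theorem 3 orders all $f$-divergences by their metric exponents. In particular, an $f$-divergence has constant-factor sketches of bounded size exactly when its square root is equivalent to a metric. Theorem 4 gives the trade-off between accuracy and sketch size for $D$. Earlier work, and the origin of the tools, are discussed in Section VI.

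## II. Definitions and auxiliary results

Logarithms are natural, and $c,c_1,\dots$ are positive absolute constants. For distributions $P,Q$ with midpoint $M$, put

$$C(P,Q)=D(P\|M)+D(Q\|M),\qquad \Delta_\nu(P,Q)=\sum_i\frac{|p_i-q_i|^{2\nu}}{(p_i+q_i)^{2\nu-1}},$$

and $d(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Then $|P(E)-Q(E)|\le d(P,Q)$ for every event $E$. If a fair bit selects $P$ or $Q$, the mutual information between the bit and the outcome is

$$\tfrac12C(P,Q)\ge\tfrac14\Delta(P,Q)\ge\tfrac14d^2(P,Q),\tag{1}$$

cf. [19].

Let $X$ be finite, let $n\ge2$, and let $\varphi:X\times X\to[0,\infty)$ vanish on the diagonal. Alice holds $x\in X^n$ and Bob holds $y\in X^n$. They must answer *near* if $\Phi(x,y)\le r$ and *far* if $\Phi(x,y)>ar$, with error probability at most $\frac13$ for each such input. Public coins and local computation are free. The *transcript* consists of the coins and the messages, and it determines the answer.

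Let $R_n(\varphi,a)$ be the least integer $s\ge1$ such that, for every $r>0$, some interactive protocol does this with at most $s$ bits. Define $S_n(\varphi,a)$ in the same way for *sketches*, where each party sends one message which depends only on the coins and on that party's input. Clearly $R_n\le S_n$.

A kernel $\kappa$ is *hilbertian* if $\kappa(u,v)=\|w(u)-w(v)\|^2$ for a map $w$ into Hilbert space. These kernels form a closed convex cone, which contains the indicator $\iota(u,v)$ of $u\ne v$. If $\kappa$ is hilbertian, then $e^{-\kappa}$ is positive semidefinite [7, Chapter 3]. For $a\ge1$ consider the conditions

$$\kappa(u,v)\le K\big(\varphi(u,v)+r/n\big),\tag{2}$$

$$\min\big(\varphi(u,v)/a,\ r\big)\le\kappa(u,v),\tag{3}$$

$$\min\big(\varphi(u,v)/a,\ r\big)\le\varphi(u',v')+\kappa(u,u')+\kappa(v,v'),\tag{4}$$

each required for all values of the arguments. Let $K_n(\varphi,a)$ be the least $K\ge1$ such that, for every $r>0$, some hilbertian $\kappa$ satisfies (2) and (3). Define $K_n^*(\varphi,a)$ likewise from (2) and (4). For each $r$ these are semidefinite programs.

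Taking $u'=v'=v$ in (4), and then $\kappa=r\iota$, shows that $K_n\le K_n^*\le n$. None of the four quantities changes when $\varphi$ is multiplied by a positive constant, so in proofs we may take $r=1$.

The first lemma is the random projection method of [2].

*Lemma 1:* Let $N\ge2$ and $T\ge1$, and fix at most $N$ unit vectors in $\mathbb R^N$. Suppose the parties hold vectors in $\mathbb R^N$ of norm at most $3N$, with difference $z$. There is a sketch of size $O(T\log^2N)$ for which, with probability at least $0.99$, one of the following happens:

- the referee declares *overflow*, and $\|z\|^2>T$;
- $\|z\|^2\le8T$, and the referee obtains $\langle z,e\rangle$ within $0.1$ for each of the fixed vectors $e$.

*Proof:* The parties send inner products with public random sign vectors $\sigma$, rounded to multiples of $1/(100N)$. Each takes $O(\log N)$ bits.

The variable $\langle\sigma,z\rangle^2$ has mean $\|z\|^2$ and variance at most $2\|z\|^4$. A bounded number of samples therefore gives $\|z\|$ with relative error $0.1$ and rounding error $0.01$. Declare overflow if the estimate exceeds $2\sqrt T$.

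The variable $\langle\sigma,z\rangle\langle\sigma,e\rangle$ has mean $\langle z,e\rangle$ and variance at most $2\|z\|^2$, and rounding changes it by at most $0.01$. Use the median of $O(\log N)$ averages of $O(T)$ samples each. ∎

A function $\delta\ge0$ of two variables, finite and zero on the diagonal, is *equivalent to a metric* if $\rho\le\delta\le L\rho$ for a constant $L$ and a metric $\rho$. Zero distances are allowed. In a chain $u_0,\dots,u_l$, let $\delta_j$ be the smaller of $\delta(u_{j-1},u_j)$ and $\delta(u_j,u_{j-1})$. Equivalence to a metric means precisely that

$$\delta(u_0,u_l)\le L\sum_j\delta_j\tag{5}$$

for all chains, as one sees by defining $\rho$ as the infimum of these sums. We need a variant of Frink's argument [11].

*Lemma 2:* If $0\le\gamma<1$ and $\delta(u_0,u_l)\le Bl^\gamma\max_j\delta_j$ for all chains, then $\delta$ is equivalent to a metric.

*Proof:* Choose an integer $L$ with $B(2L+1)^\gamma\le L$. We prove (5) by induction on $l$. Put $S=\sum\delta_j$. The case $S=0$ is immediate. Otherwise mark, for $k=1,\dots,L$, the first step at which the partial sum reaches $kS/L$.

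Each unmarked stretch is shorter than the chain and has sum at most $S/L$. By induction its end points have $\delta\le S$. Replacing each stretch by one step leaves at most $2L+1$ steps, each of size at most $S$. The hypothesis now gives (5). ∎

The last lemma extracts a hilbertian kernel from a protocol, following [6] and [3]. It is valid also for $n=1$. Since the inputs range over a finite set, we may assume that the coins do too.

A *state* is a product distribution on $X\times X$, and $[u,v]$ denotes the point mass at $(u,v)$. With the ordered pair $(u,v)$ we associate two *noisy* states. In the first, a fair bit chooses between $[u,v]$ and $[v,v]$. In the second, it chooses between $[u,u]$ and $[u,v]$.

Let $\beta\ge0$ be weights on $X\times X$ with $\sum\beta\le n$. Let $W_1,\dots,W_n$ be independent, identically distributed random states of the following kind. Each of the two noisy states of $(u,v)$ is selected with probability $\beta(u,v)/(2n)$. Otherwise the state has the form $[u,u]$, with any law for $u$. Draw $(x_i,y_i)$ from $W_i$, independently. Then

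$$\mathbb E\,\Phi(x,y)\le\sum\beta\varphi.\tag{6}$$

Given a protocol, let $\Pi_i^{uv}$ be the law of the transcript, conditional on the states, when $W_i$ is replaced by $[u,v]$. Put

$$\kappa_W(u,v)=\frac1n\sum_i\mathbb E\,d^2(\Pi_i^{uu},\Pi_i^{vv}).$$

This kernel is hilbertian and bounded by $2$.

*Lemma 3:* If the protocol uses at most $s$ bits, then $\sum\beta\kappa_W\le12s$.

*Proof:* Given the states, the fair bits in the noisy coordinates are independent of each other and of the coins. Their mutual informations with the transcript therefore add up to at most $s\log2$. By (1) and the triangle inequality for $d$,

$$s\log2\ge\sum_i\sum_{u,v}\frac{\beta(u,v)}{8n}\,\mathbb E\big[d^2(\Pi_i^{uv},\Pi_i^{vv})+d^2(\Pi_i^{uu},\Pi_i^{uv})\big]\ge\frac1{16}\sum\beta\kappa_W.\qquad∎$$

## III. A connection between communication and hilbertian kernels

*Theorem 1:* Let $X$ be finite and let $\varphi\ge0$ vanish on the diagonal. For $n\ge2$, $a>1$ and $\varepsilon=\min(1,a-1)$,

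$$c\,K_n(\varphi,a)\le R_n(\varphi,a)\le c_1\varepsilon^{-4}K_n(\varphi,a)\log^3(n|X|).\tag{7}$$

The upper bound needs only one message in each direction, followed by the answer.

*Proof of the lower bound:* Take $r=1$ and a protocol with $s$ bits. Put $\ell=\min(\varphi/a,1)$, and let $E$ be the set of pairs with $\ell\ge32/n$. If $E$ is empty, the kernel $32\iota/n$ satisfies (2) and (3) with $K=32$. Otherwise consider any weights $\lambda\ge0$ on $E$ and $\beta\ge0$ on $X\times X$ with

$$\sum\lambda\ell=16,\qquad\sum\beta\,(\varphi+1/n)=\tfrac1{10}.\tag{8}$$

Then $\sum\lambda\le n/2$ and $\sum\beta\le n/10$.

Choose the states independently as follows. With probability $\lambda(u,v)/n$, coordinate $i$ is *marked* by $(u,v)$, and its state is $[u,u]$ or $[v,v]$ according to a fair sign $\sigma_i$. Noisy states are selected as in Lemma 3. In the remaining case the state is $[o,o]$, for a fixed $o\in X$. We claim that

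$$\sum\lambda\kappa_W\ge\tfrac1{50}.\tag{9}$$

Fix the marks and the noisy states. Let $\Pi_{\sigma,\tau}$ be the law of the transcript when Alice fills the marked coordinates according to the signs $\sigma$, and Bob according to $\tau$.

Every Hilbert-valued function $F$ on $\{\pm1\}^n$ satisfies Enflo's inequality [10]

$$\mathbb E\|F(\sigma)-F(-\sigma)\|^2\le\sum_i\mathbb E\|F(\sigma)-F(\sigma^i)\|^2,$$

where $\sigma^i$ has the $i$th sign reversed. This is immediate from the Walsh expansion. Apply it to $F(\sigma)=\sqrt{\Pi_{\sigma,\sigma}}$ and average over the marks and noisy states. The result is

$$\mathbb E\,d^2(\Pi_{\sigma,\sigma},\Pi_{-\sigma,-\sigma})\le\sum\lambda\kappa_W.\tag{10}$$

For fixed marks, noisy states and signs, the two inputs are independent. Hence the probability of a transcript $m$ factors as $\Pi_{\sigma,\tau}(m)=A_\sigma(m)B_\tau(m)$. Summing the inequality

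$$(A_\sigma+A_\tau)\sqrt{B_\sigma B_\tau}\ge2\sqrt{A_\sigma A_\tau B_\sigma B_\tau}$$

over $m$ gives, as in [6],

$$d^2(\Pi_{\sigma,\sigma},\Pi_{\sigma,\tau})+d^2(\Pi_{\tau,\sigma},\Pi_{\tau,\tau})\le2d^2(\Pi_{\sigma,\sigma},\Pi_{\tau,\tau}).\tag{11}$$

If both parties use $\sigma$, then (6) and (8) show that the answer is *far* with probability at most $\frac13+\frac1{10}$.

Now let Bob use $-\sigma$. Put $\xi_i=\ell(u,v)$ if coordinate $i$ is marked by $(u,v)$ and $(x_i,y_i)=(u,v)$, and put $\xi_i=0$ otherwise. These variables are independent, lie in $[0,1]$, and have total mean $8$. Thus

$$\Pr\Big(\sum\xi_i\le1\Big)\le e\,\mathbb E\,e^{-\sum\xi_i}\le e^{1-8(1-1/e)}<0.02.$$

Since $\Phi\ge a\sum\xi_i$, the answer is now *far* with probability at least $0.65$. The two probabilities differ by more than $\frac15$, so $\mathbb E\,d^2(\Pi_{\sigma,\sigma},\Pi_{\sigma,-\sigma})\ge\frac1{25}$. With (10) and (11) this proves (9).

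By (9) and Lemma 3, for every $(\lambda,\beta)$ satisfying (8) there is a hilbertian $\kappa\le2$ with

$$50\sum\lambda\kappa-\frac1{24s}\sum\beta\kappa\ge\frac12.$$

The left side is bilinear in $\kappa$ and $(\lambda,\beta)$, and both range over compact convex sets. By the minimax theorem, one $\kappa$ serves for all $(\lambda,\beta)$. For this kernel put

$$m_0=\min_E\frac\kappa\ell,\qquad m_1=\max\frac{\kappa}{\varphi+1/n}.$$

Then $800m_0\ge\frac12+m_1/(240s)$. So $m_0>0$, and $\kappa/m_0+32\iota/n$ satisfies (2) and (3) with $K=192000s+32$.

*Proof of the upper bound:* Write $a=(1+\varepsilon)a_0$, so that $a_0\ge1$. Doubling the kernel shows that $K:=K_n(\varphi,a_0)\le2K_n(\varphi,a)$. We construct a protocol for the threshold $1$, using a kernel $\kappa$ that satisfies (2) and (3) with $a_0$ and $r=2$.

Let $g=\min(\varphi/a_0,2)$. Until the last step we use only (2) and the inequalities

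$$\min(\varphi/a_0,2)\le g\le\min(\varphi,\kappa).\tag{12}$$

Write $g_i=g(x_i,y_i)$ and $\kappa_i=\kappa(x_i,y_i)$. A near input has $\sum g_i\le1$ and $\sum\kappa_i\le3K$. A far input has $\sum g_i\ge1+\varepsilon$.

*Step 1: rough estimates suffice.* Put $\delta=\varepsilon^2/5000$ and $\eta=\varepsilon/24$. Let $\theta_1,\dots,\theta_n$ be public, independent and uniform on $(0,\delta]$. For $t\in[0,\infty)^n$ define

$$Z(t)=\sum_{i:\,t_i\ge\theta_i}\max(t_i,\delta).$$

For fixed $t$, this has mean $\sum t_i$ and variance at most $\delta\sum t_i$. Suppose we know numbers $\hat g_i\ge0$, possibly depending on the coins, with

$$\big|\sqrt{\hat g_i}-\sqrt{g_i}\big|\le\eta\sqrt{\theta_i}.\tag{13}$$

If $\hat g_i\ge\theta_i$, then $\hat g_i\le(1+3\eta)g_i$. If $g_i\ge\theta_i$, then $\hat g_i\ge(1-3\eta)g_i$. Consequently

$$Z\big((1-3\eta)g\big)\le Z(\hat g)\le Z\big((1+3\eta)g\big).$$

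For a near input the right side has mean at most $1+\varepsilon/8$. For a far input the left side has mean at least $1+3\varepsilon/4$. By Chebyshev's inequality, comparing $Z(\hat g)$ with $1+\varepsilon/2$ gives the right answer outside an event of probability at most $0.01$.

*Step 2: locating the letters.* Put $\tau_i=\eta^2\theta_i/2$. Choose unit vectors $w_i(u)\in\mathbb R^X$ with

$$\langle w_i(u),w_i(v)\rangle=e^{-\kappa(u,v)/\tau_i}.$$

Alice forms the concatenation of the $w_i(x_i)$, and Bob that of the $w_i(y_i)$. The difference $z=(z_i)$ satisfies $\|z\|^2\le2\sum\min(1,\kappa_i/\tau_i)$.

For $U$ uniform on $(0,1]$ and $t\ge0$ we have $\mathbb E\min(1,t/U)\le(t+1/n)(1+\log n)$. Hence, for a suitable $T=O(\varepsilon^{-4}K\log n)$, a near input has $\|z\|^2\le T$ with probability at least $0.99$.

Apply Lemma 1, with the vectors $w_i(u)$, placed in block $i$, as the fixed vectors. On overflow the answer is *far*. Otherwise the referee obtains, for all $i$ and $u$, a number $h_i(u)$ within $0.1$ of

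$$e^{-\kappa(x_i,u)/\tau_i}-e^{-\kappa(y_i,u)/\tau_i}.$$

Call $i$ *active* if there are $u_i,v_i$ with $h_i(u_i)\ge\frac12$ and $h_i(v_i)\le-\frac12$. Since $0.4>1/e$, an active coordinate satisfies

$$\kappa(x_i,u_i)\le\tau_i,\qquad\kappa(y_i,v_i)\le\tau_i.\tag{14}$$

If $i$ is not active, then $h_i(x_i)<\frac12$ or $h_i(y_i)>-\frac12$. In either case $1-e^{-\kappa_i/\tau_i}\le0.6$. Thus $g_i\le\kappa_i\le\tau_i$, and $\hat g_i=0$ satisfies (13).

*Step 3: the reply.* Alice sends her sketch, and Bob acts as referee. Each active coordinate has $\|z_i\|\ge0.4$, so there are at most $50T$ of them unless the sketch has failed. If there are more, Bob answers *far*. Otherwise he sends their indices and his letters. Alice puts $\hat g_i=g_i$ on these coordinates and completes Step 1.

The error probability is at most $0.03$, and the cost is $O(T\log^2(n|X|))$. ∎

The lower bound in (7) loses no logarithm, so we may let $n$ tend to infinity.

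*Corollary 1:* If $R_n(\varphi,a)\le s$ for all $n$, there is a hilbertian kernel with

$$\varphi\le\kappa\le c_2\,as\,\varphi.$$

Conversely, if $\varphi\le\kappa\le L\varphi$ for a hilbertian $\kappa$, then $S_n(\varphi,2L)\le c_3$ for all $n$.

*Proof:* Fix $r>\max\varphi$, pass to a convergent subsequence of the kernels given by Theorem 1, and multiply by $a$.

The converse is standard, cf. [18]. The sum $\sum\kappa(x_i,y_i)$ is a squared Hilbert distance. It is at most $Lr$ for near inputs and exceeds $2Lr$ for far ones. Each party applies a common standard Gaussian linear functional, divides by $\sqrt{Lr}$, adds a common uniform shift, and sends the parity of the integer part. The probability of disagreement is a fixed, strictly increasing function of the scaled distance. A bounded number of repetitions therefore suffices. ∎

## IV. A connection between sketches and a relaxed triangle inequality

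*Theorem 2:* Let $X$ be finite and let $\varphi\ge0$ vanish on the diagonal. For $n\ge2$, $a>1$ and $0<\varepsilon\le1$,

$$S_n\big(\varphi,(1+\varepsilon)a\big)\le c_4\,\varepsilon^{-4}K_n^*(\varphi,a)\log^3(n|X|),\tag{15}$$

$$K_n^*\big(\varphi,(1+\varepsilon)a\big)\le c_4\,\varepsilon^{-2}S_n(\varphi,a)\log n.\tag{16}$$

*Proof of (15):* Let $\kappa$ satisfy (2) and (4) with $r=2$, and let $w$ be its Hilbert map. Put

$$g(u,v)=\min_{u',v'}\big[\varphi(u',v')+\kappa(u,u')+\kappa(v,v')\big].$$

Then (12) holds with $a_0=a$. Moreover $\sqrt g$ is a minimum of functions which are $1$-Lipschitz in $(w(u),w(v))$, so it is itself $1$-Lipschitz.

Carry out Steps 1 and 2 of the preceding proof. On an active coordinate the referee puts $\hat g_i=g(u_i,v_i)$. By (14),

$$\big|\sqrt{\hat g_i}-\sqrt{g_i}\big|\le\sqrt{2\tau_i}=\eta\sqrt{\theta_i}.$$

This is (13), so no reply is needed.

*Proof of (16):* Put $s=S_n(\varphi,a)$. Let $m\le n$ be a power of $2$, including $m=1$, and let $t\in(0,2]$ be a multiple of $\varepsilon/4$. Say that $(m,t)$ *separates* the quadruple $(u,v,u',v')$ if

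$$m\varphi(u,v)>at,\qquad m\varphi(u',v')\le t-\varepsilon/8.$$

Take a sketch for the threshold $t$. Repeating each letter $m$ times and padding with $o$ turns it into a sketch for $m\varphi$ on $n'=\lfloor n/m\rfloor$ coordinates. Apply the construction of Lemma 3 to this sketch. Let all states which are not noisy be $[o,o]$, and take any weights with

$$\sum\beta\,(8m\varphi/\varepsilon+1/n')=\tfrac1{10}.$$

By (6), the noisy coordinates contribute at most $\varepsilon/8$ with probability at least $0.9$.

Suppose $(u,v,u',v')$ is separated. Inserting $[u,v]$ in coordinate $i$ makes the input far. Inserting $[u',v']$ makes it near with probability at least $0.9$. Hence

$$\mathbb E\,d^2(\Pi_i^{uv},\Pi_i^{u'v'})\ge\tfrac1{25}.$$

Given the coins and the states, the two messages of a sketch are independent. Changing $u$ to $u'$ affects only Alice's message. Since $d$ is unchanged by a common independent factor and cannot increase on taking marginals,

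$$d(\Pi_i^{uv},\Pi_i^{u'v})\le d(\Pi_i^{uu},\Pi_i^{u'u'}),\qquad d(\Pi_i^{u'v},\Pi_i^{u'v'})\le d(\Pi_i^{vv},\Pi_i^{v'v'}).$$

It follows that $\kappa=\kappa_W$ satisfies

$$\kappa(u,u')+\kappa(v,v')\ge\tfrac1{50}\tag{17}$$

for every separated quadruple.

The hilbertian kernels bounded by $2$ with this property form a compact convex set. By Lemma 3 and the minimax theorem, this set contains a kernel $\kappa_{m,t}$ with

$$\kappa_{m,t}\le120s\,(8m\varphi/\varepsilon+2m/n).$$

Now put

$$\kappa=\frac\iota n+50\sum_{m,t}\frac{\kappa_{m,t}}m.$$

There are $O(\varepsilon^{-1}\log n)$ terms, so (2) holds for $r=1$ with $K=O(\varepsilon^{-2}s\log n)$.

To verify (4) with the factor $(1+\varepsilon)a$, let $\ell$ be its left side. We may assume that $\ell>\varphi(u',v')$, which forces $(u,v)\ne(u',v')$. If $\ell\le1/n$, the term $\iota/n$ suffices. Otherwise choose $m$ with $\frac12<m\ell\le1$. The interval

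$$[\,m\ell+\varepsilon/8,\ (1+\varepsilon)m\ell\,)$$

has length greater than $\varepsilon/4$, so it contains an admissible $t$. This pair $(m,t)$ separates the quadruple, and (17) gives $\kappa(u,u')+\kappa(v,v')\ge1/m\ge\ell$. ∎

## V. Some consequences for divergences

Let $f:(0,\infty)\to\mathbb R$ be convex and not affine, with $f(1)=0$. The $f$-divergence is $I_f(P,Q)=\sum\varphi(p_i,q_i)$, where $\varphi(p,q)=qf(p/q)$. Values on the boundary are defined by limits and may be infinite, and $\varphi(0,0)=0$. We write $R_n(I_f,a)$ and $S_n(I_f,a)$ for the costs when the inputs are arbitrary distributions on $n$ letters.

Adding a multiple of $t-1$ to $f$ does not change $I_f$. We may therefore assume that the one-sided derivatives at $1$ are $\pm\gamma$, with $\gamma\ge0$. Then $\varphi(p,q)\ge\gamma|p-q|$. Moreover, $\varphi$ is homogeneous of degree one and does not increase when either argument moves towards the other.

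Equivalence of $I_f^\alpha$ to a metric is understood with a constant independent of the alphabet. The *metric exponent* $\alpha(f)$ is the supremum of the $\alpha\in(0,\frac12]$ for which this equivalence holds. If there is none, $\alpha(f)=0$.

*Theorem 3:* For every such $f$ the following hold.

(i) For $n\ge3$ and $a>1$,

$$R_n(I_f,a)\ge c_5\,a^{-2\alpha(f)}\,n^{1-2\alpha(f)}.$$

(ii) If $0<\alpha<\frac12$ and $I_f^\alpha$ is equivalent to a metric, then $S_n(I_f,a)=O(n^{1-2\alpha}\log^2n)$ for every $a\ge a_f$. Here $a_f$ depends only on $f$, and the implied constant only on $f$ and $\alpha$.

(iii) The following are equivalent:

- (A) $R_n(I_f,a)$ is bounded in $n$ for some $a$;
- (B) $\sqrt{I_f}$ is equivalent to a metric;
- (C) $I_f$ lies between two constant multiples of a hilbertian kernel, uniformly in the alphabet;
- (D) $S_n(I_f,a)$ is bounded in $n$ for some $a$.

In particular, if $\alpha(f)>0$, both costs are $n^{1-2\alpha(f)+o(1)}$ for each fixed $a\ge a_f$.

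*Proof:* We first remove the normalization. For $x,y\in(0,\infty)^n$ and small $\zeta>0$, complete $\zeta x$ and $\zeta y$ to distributions $P,Q$ by one extra letter. Then

$$\Phi\le\zeta^{-1}I_f(P,Q)\longrightarrow\Phi+\gamma\Big|\sum(x_i-y_i)\Big|\le2\Phi\qquad(\zeta\to0).\tag{18}$$

Using the threshold $3\zeta r$ with $\zeta$ small, we obtain for every finite $X\subset(0,\infty)$

$$R_n(\varphi|_X,3a)\le R_{n+1}(I_f,a).\tag{19}$$

Next, $I_f^\alpha$ is equivalent to a metric if and only if $\varphi^\alpha$ is so on $(0,\infty)$. In one direction, pass to the limit in (5), using (18) with one coordinate. In the other, (5) for the chain $1,\frac12,\frac14,\dots$ shows that $\varphi(1,0)$ and $\varphi(0,1)$ are finite. Thus $\varphi$ is continuous on $[0,\infty)^2$, where (5) persists. Minkowski's inequality then gives the assertion for $I_f$.

(i) Let $s=R_{n+1}(I_f,a)$. By (19) and Theorem 1, $K_n(\varphi|_X,3a)\le s/c$ for all finite $X$. Suppose that an integer $k\ge2$ satisfies

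$$2sk^2<cn.\tag{20}$$

Consider a chain of at most $k$ steps, each having $\varphi\le\theta$ in at least one direction. Take $X$ to contain the chain, and $r=n\theta$. By (2), each step has $\kappa\le2s\theta/c$. Since $\sqrt\kappa$ is a metric, the end points have $\kappa<r$. By (3) they have $\varphi\le3an\theta$.

By iteration, the end points of such a chain with at most $k^j$ steps have $\varphi\le(3an)^j\theta$. Lemma 2 now applies to $\varphi^\alpha$ for every $\alpha<\log k/\log(3an)$. This quotient is less than $\frac12$, as we may assume $c\le1$. Hence $k\le(3an)^{\alpha(f)}$.

So (20) fails for $k=\lfloor(3an)^{\alpha(f)}\rfloor+1$, which proves (i).

(ii) Let $\rho$ be a metric on $[0,1]$ with $\rho\le\varphi^\alpha\le L\rho$. For $\theta>0$, divide $[0,1]$ into consecutive intervals $J_j=[t_{j-1},t_j]$ with $\varphi(t_{j-1},t_j)=\theta$, allowing a smaller value for the last interval. By uniform continuity there are finitely many. With independent random signs $\sigma_j$, put

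$$F_j(p)=\max\big(0,\ 1-L\theta^{-\alpha}\rho(p,J_j)\big),\qquad w(p)=\sum_j\sigma_jF_j(p).$$

If $p\in J_j$, then $F_j(p)=1$, and $F_{j'}(p)=0$ for $|j-j'|\ge2$ by monotonicity of $\varphi$. Thus $|w|\le3$ and

$$|w(p)-w(q)|\le6L\big(\varphi(p,q)/\theta\big)^\alpha.\tag{21}$$

Points in the same or in adjacent intervals have $\varphi\le b\theta$. The constant $b\ge1$ can be chosen to depend only on $f$, by applying (5) with one admissible exponent fixed once and for all. If $\varphi(p,q)>b\theta$, some sign has coefficient $1$ in $w(p)-w(q)$. Then $|w(p)-w(q)|\ge1$ with probability at least $\frac12$.

In coordinate $i$, use an independent copy $w_i$ of this construction with $\theta=BrU_i$. Here $U_i$ is uniform on $(0,1]$, and $B$ is a constant to be chosen. Put $z_i=w_i(p_i)-w_i(q_i)$ and $\varphi_i=\varphi(p_i,q_i)$.

To keep $B$ independent of $\alpha$, make the construction twice, with the same intervals and independent signs. Use the given exponent for $z$, and the fixed exponent for a second vector $z'$. By (21) for the fixed exponent, there is a $b'$ depending only on $f$ such that $|z_i'|>\frac14$ forces $U_i<b'\varphi_i/(Br)$. Take $B=100b'$. A near input then has $\max|z_i'|\le\frac14$ with probability at least $0.99$. Also, since $2\alpha<1$,

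$$\mathbb E\|z\|^2=O\Big(\sum(\varphi_i/r)^{2\alpha}\Big)=O(n^{1-2\alpha}).$$

We want one vector with both properties. This is achieved by building the fixed-exponent functions $F_j'$ into functions which are also Lipschitz for $\rho$. By (21) and its proof, $|F_j'(p)-F_j'(q)|\le\frac1{100}$ whenever $\rho(p,q)\le\theta^\alpha/L'$, for a constant $L'\ge L$ depending only on $f$ and $\alpha$. Put

$$G_j(p)=\inf_{q\in[0,1]}\big[F_j'(q)+L'\theta^{-\alpha}\rho(p,q)\big].$$

Then $\max(0,F_j'-\frac1{100})\le G_j\le F_j'$, and $G_j$ is $L'\theta^{-\alpha}$-Lipschitz for $\rho$. Let $\tilde z$ be formed as $z'$ was, with the same signs, but from the $G_j$. Then $|\tilde z_i-z_i'|\le0.06$, and (21) holds for $\tilde z$ with $L'$ in place of $L$.

Thus, for a suitable $T=O(n^{1-2\alpha})$, a near input has $\|\tilde z\|^2\le T$ and $\max|\tilde z_i|\le0.31$ with probability at least $0.98$.

Put $a_f=bB+1$. For a far input, $\sum\min(1,\varphi_i/(bBr))\ge1$. Hence some $|\tilde z_i|\ge0.94$ with probability at least $1-e^{-1/2}>0.39$.

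Apply Lemma 1 with the coordinate vectors. Raise an alarm on overflow, or if some estimate exceeds $0.6$ in absolute value. The probability of an alarm is at most $0.03$ for near inputs and at least $0.38$ for far inputs. A bounded number of repetitions proves (ii).

(iii) By (19) and Corollary 1, (A) implies (5) for $\sqrt\varphi$, hence (B). The sketch in Corollary 1 shows that (C) implies (D), and (D) trivially implies (A).

Assume (B). Write $\asymp$ for equality up to constants depending on $f$. The function $\chi(t)=\varphi(1,e^{-t})$ is continuous, non-decreasing and bounded, with $\chi(0)=0$. With $t=|\log(p/q)|$,

$$\varphi(p,q)\asymp\max(p,q)\,\chi(t).$$

Applying (5) to a geometric chain gives $\chi(kt)\le L^2k^2\chi(t)$ for positive integers $k$. Hence

$$\chi(t')\le4L^2\big(1+(t'/t)^2\big)\chi(t)\qquad(t,t'>0).$$

It follows that $y\mapsto\chi(\sqrt y)$ is within a factor $8L^2$ of its least concave majorant. That majorant is bounded and tends to $0$ at $0$, so it is a mixture of the functions $\min(1,y/v)$. Thus, for a finite non-zero measure $\mu$ on $(0,\infty)$,

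$$\chi(t)\asymp\int\big(1-e^{-t^2/v}\big)\,d\mu(v).$$

The Gaussian kernel is positive semidefinite, so

$$\kappa(p,q)=\int\big(p+q-2\sqrt{pq}\,e^{-t^2/v}\big)\,d\mu(v)\asymp(\sqrt p-\sqrt q)^2+\sqrt{pq}\,\chi(t)$$

is hilbertian. For $t\le1$ we have $t^2=O(\chi(t))$, so $\kappa\asymp\varphi$. For $1\le t\le\infty$ both are $\asymp\max(p,q)$. Summing over the letters gives (C). ∎

For information divergence, $\alpha(f)=0$, so linear cost is unavoidable without further assumptions. The picture changes when the likelihood ratios are bounded.

*Theorem 4:* Let $2\le n\le N/2$ and $a\ge1+3/\log N$. Restrict the inputs to distributions on $n$ letters whose point probabilities are positive multiples of $1/N$. The optimal sketch size $S$ for $D(P\|Q)$ at the factor $a$ satisfies

$$c_6\min(n,N^{1/a})\le S\le c_7\min(n,N^{1/a})\log^8N.\tag{22}$$

For fixed $a>1$, an interactive protocol needs only $O(\log^4N)$ bits.

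*Proof:* Take $X=\{1/N,\dots,1\}$ and $\varphi(p,q)=p\log(p/q)-p+q$. On $X$,

$$(\sqrt p-\sqrt q)^2\le\varphi(p,q)\le O(\log N)\,(\sqrt p-\sqrt q)^2.$$

The first inequality holds for all positive $p,q$. Thus $K_n=O(\log N)$, and Theorem 1 gives the last assertion.

For the upper bound in (22), put

$$\varepsilon=\frac1{\log N},\qquad a_0=\frac a{(1+\varepsilon)^2}\ge1,\qquad\Lambda=eN^{1/a_0}\le e^4N^{1/a},$$

and $g(p,q)=\varphi\big(p,\max(q,p/\Lambda)\big)$. Where $g\ne\varphi$ on $X\times X$, we have $\varphi\le p\log N=a_0p(\log\Lambda-1)\le a_0g$. So $g\le\varphi\le a_0g$ on $X\times X$.

Regard $\sqrt g$ as a function of $u=\sqrt p$ and $v=\sqrt q$ on $(0,\infty)^2$. It is continuous and piecewise smooth. For $p<\Lambda q$ and $p\ne q$,

$$|\partial_u\sqrt g|\le\frac{2u|\log(u/v)|}{|u-v|}\le2\sqrt\Lambda,\qquad|\partial_v\sqrt g|\le\frac{u+v}v\le2\sqrt\Lambda.$$

For $p>\Lambda q$ it equals $u\sqrt{\log\Lambda-1+1/\Lambda}$. Hence $\sqrt g$ is $\sqrt{8\Lambda}$-Lipschitz. With $\kappa(p,q)=8\Lambda\varepsilon^{-1}(\sqrt p-\sqrt q)^2$ we get

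$$\varphi(p,q)\le(1+\varepsilon)a_0\big[\varphi(p',q')+\kappa(p,p')+\kappa(q,q')\big].$$

Thus $K_n^*(\varphi,(1+\varepsilon)a_0)\le8\Lambda/\varepsilon$, and (15) gives $S=O(N^{1/a}\log^8N)$. Sending the inputs gives $S=O(n\log N)$.

For the lower bound let $m=\min(n-1,\lfloor N^{1/a}/100\rfloor)$. We may assume $m\ge1$. Give Bob $m$ bits and Alice an index $i\le m$.

Bob puts $q_j=\lfloor N/(2m)\rfloor/N\ge1/(4m)$ if his $j$th bit is $1$. He puts $q_j=1/N$ for all other $j<n$, and gives the remaining mass to the last letter. Alice puts $p_j=1/N$ for $j\ne i$, so that $p_i\ge\frac12$.

The letters other than $i$ contribute between $-1/e$ and $0$ to $\sum p_j\log(p_j/q_j)$. If the $i$th bit is $1$, then $D\le r:=p_i\log(4m)$, and $r$ does not depend on $i$. If it is $0$, then $D\ge p_i(\log N-3)>ar$.

Bob's message therefore allows any chosen one of his bits to be recovered with probability at least $\frac23$. Such a message must have $\Omega(m)$ bits [17]. ∎

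## VI. Discussion

Guha, Indyk and McGregor [13] asked which decomposable distances can be sketched. They proved negative results for divergences in a streaming model, where the entries arrive in increments. Our model is different, since each party sees its whole vector. When each entry is presented in full, Abdullah, Kumar, McGregor, Vassilvitskii and Venkatasubramanian [1] obtained sketches for $C$, $\Delta$ and Hellinger discrimination from Hilbert embeddings. Theorem 3(iii) shows that, for sketches of bounded size, an approximate embedding of this kind is necessary.

The closest earlier characterization known to us is that of Andoni, Krauthgamer and Razenshteyn [5]. They proved that a *norm* with sketches of size $s$ and factor $a$ embeds linearly in $\ell_{1-\varepsilon}$ with distortion $O(sa/\varepsilon)$, and in $\ell_1$ under closure with respect to sums. Khot and Naor [16] showed that this characterization fails for general metrics. Corollary 1 is a counterpart for arbitrary sums, with no linear structure and no triangle inequality. Theorems 1 and 2 also identify the cost when it grows with $n$.

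For $\varphi(u,v)=|u-v|^p$ with $p>2$, the exponent $1-2/p$ is known from [6] and [14]. For other functions of $u-v$, broad criteria for tractability in the streaming model were given in [9] and [8].

The information argument of Lemma 3 and the inequality (11) come from Bar-Yossef, Jayram, Kumar and Sivakumar [6]. Andoni, Jayram and Pătraşcu [3] connected them with Hilbert geometry for the maximum over the coordinates, and [5] turned that connection into an embedding by duality. The additional steps here are the use of Enflo's inequality to treat all scales of a sum at once, and the four-point condition (4) together with its matching sketch. Step 1 of Section III is a form of precision sampling [4]. The kernel in Theorem 3(iii) belongs to the homogeneous negative definite kernels studied by Fuglede [12].

Theorem 3 places the measures of [19] in a hierarchy. Variational distance, Hellinger discrimination, $\Delta$ and $C$ have sketches of bounded size. Kafka, Österreicher and Vincze [15] proved that $\Delta_\nu^{1/(2\nu)}$ is a metric. No larger power is even equivalent to one, as (5) shows for equal steps from $1$ to $2$. Hence, for $\nu\ge2$ and a large constant factor, $\Delta_\nu$ costs $n^{1-1/\nu}$ bits, up to a factor $O(\log^2n)$. Information divergence, Jeffreys' divergence and $\chi^2$ need $\Omega(n)$ bits at every factor. Thus in the expansion

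$$C=\sum_{\nu\ge1}\frac{\Delta_\nu}{2\nu(2\nu-1)}$$

of [19], the sum has bounded cost although every term after the first has polynomial cost.

Theorem 4 shows that the distinction between (3) and (4) is real. For information divergence on a large alphabet, one reply reduces the cost from a power of $N$ to a power of $\log N$. The theorem also shows why a slack of only $1+\varepsilon$ matters in Theorem 2, since a constant change in $a$ changes the exponent.

The factors involving $\log|X|$ in (7) and (15) mean that these theorems describe the cost of summing over many coordinates. They do not determine the cost of evaluating $\varphi$ on a single pair of long inputs. We have not tried to optimize the powers of the logarithms or of $\varepsilon$.

## References

[1] A. Abdullah, R. Kumar, A. McGregor, S. Vassilvitskii, and S. Venkatasubramanian, *Sketching, embedding, and dimensionality reduction for information spaces*, arXiv:1503.05225, 2015.

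[2] N. Alon, Y. Matias, and M. Szegedy, *The space complexity of approximating the frequency moments*, J. Comput. System Sci., vol. 58, pp. 137–147, 1999.

[3] A. Andoni, T.S. Jayram, and M. Pătraşcu, *Lower bounds for edit distance and product metrics via Poincaré-type inequalities*, Proc. SODA, 2010.

[4] A. Andoni, R. Krauthgamer, and K. Onak, *Streaming algorithms via precision sampling*, Proc. FOCS, 2011.

[5] A. Andoni, R. Krauthgamer, and I. Razenshteyn, *Sketching and embedding are equivalent for norms*, SIAM J. Comput., vol. 47, pp. 890–916, 2018.

[6] Z. Bar-Yossef, T.S. Jayram, R. Kumar, and D. Sivakumar, *An information statistics approach to data stream and communication complexity*, J. Comput. System Sci., vol. 68, pp. 702–732, 2004.

[7] C. Berg, J.P.R. Christensen, and P. Ressel, *Harmonic Analysis on Semigroups*, New York: Springer, 1984.

[8] V. Braverman, S.R. Chestnut, D.P. Woodruff, and L.F. Yang, *Streaming space complexity of nearly all functions of one variable on frequency vectors*, Proc. PODS, 2016.

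[9] V. Braverman and R. Ostrovsky, *Zero-one frequency laws*, Proc. STOC, 2010.

[10] P. Enflo, *On the nonexistence of uniform homeomorphisms between $L_p$-spaces*, Ark. Mat., vol. 8, pp. 103–105, 1969.

[11] A.H. Frink, *Distance functions and the metrization problem*, Bull. Amer. Math. Soc., vol. 43, pp. 133–142, 1937.

[12] B. Fuglede, *Spirals in Hilbert space: with an application in information theory*, Expo. Math., vol. 23, pp. 23–45, 2005.

[13] S. Guha, P. Indyk, and A. McGregor, *Sketching information divergences*, Machine Learning, vol. 72, pp. 5–19, 2008.

[14] P. Indyk and D.P. Woodruff, *Optimal approximations of the frequency moments of data streams*, Proc. STOC, 2005.

[15] P. Kafka, F. Österreicher, and I. Vincze, *On powers of f-divergences defining a distance*, Studia Sci. Math. Hungar., vol. 26, pp. 415–422, 1991.

[16] S. Khot and A. Naor, *The Andoni–Krauthgamer–Razenshteyn characterization of sketchable norms fails for sketchable metrics*, Proc. SODA, 2019.

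[17] I. Kremer, N. Nisan, and D. Ron, *On randomized one-round communication complexity*, Comput. Complexity, vol. 8, pp. 21–49, 1999.

[18] E. Kushilevitz, R. Ostrovsky, and Y. Rabani, *Efficient search for approximate nearest neighbor in high dimensional spaces*, SIAM J. Comput., vol. 30, pp. 457–474, 2000.

[19] F. Topsøe, *Some inequalities for information divergence and related measures of discrimination*, IEEE Trans. Inform. Theory, vol. 46, pp. 1602–1609, 2000.
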